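\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}_{\lambda,d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\title[Phase retrieval using tight fusion frames alone]{Phase retrieval using tight fusion frames alone: a spectral dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

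\begin{abstract}
We study phase retrieval from random positive semidefinite matrices with prescribed eigenvalues. Known recovery guarantees require the invariant distribution or a cubature. We ask whether the weaker tight fusion frame conditions are enough. In large dimensions, this is so if and only if the largest eigenvalue is simple. For rank $k$ and relative spectral gap $\eps>0$, tightness up to order $\lceil 60k/\eps\rceil$ gives uniform and stable recovery by semidefinite programming from linearly many samples, and the order $k/\eps$ is sharp for $k\geq 3$. If the largest eigenvalue is multiple, there are fusion frames that are tight of every order and cannot distinguish any two unit vectors of a fixed plane. They come from a decomposition of the uniform measure on the sphere into great subspheres on which a given quadratic form is constant.
\end{abstract}

\maketitle

\section{Introduction}

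In diffraction imaging, a detector records intensities, and an incoherent superposition of $k$ wavefields leads to data $x^*Px$, where $x\in\R^d$ is the signal and $P$ is positive semidefinite of rank $k$. The eigenvalues of $P$ are the weights of the wavefields. Phase retrieval is the task of finding $xx^*$ from such data.

Semidefinite programming solves this task from $O(d)$ uniformly distributed projectors, see \cite{CSV,CL} for $k=1$ and \cite{BE2} for higher rank. For $k=1$, Gross, Krahmer, and Kueng \cite{GKK} replaced the uniform distribution with a projective design. It is now known, in the complex setting, that $O(d\log d)$ samples of a $4$-design \cite{KRT} or of a $3$-design \cite{Gi} suffice, and that the logarithm can be removed for $4$-designs \cite{HL}.

Ehler, Gr\"af, and Kir\'aly \cite{EGK} treated matrices with an arbitrary fixed spectrum. In that setting, the notion of a design splits in two. A \emph{cubature} reproduces all moments of the invariant distribution up to some degree. A \emph{tight fusion frame} only reproduces the moments of $x^*Px$ for one signal $x$ at a time, and does not prescribe how the measurements of two signals are correlated. The recovery theorem of \cite{EGK} assumes both a cubature of strength $3$ and a tight $t$-fusion frame, and it reaches a nearly linear number of samples for $t\approx\log d$.

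Here, we ask whether the cubature is needed at all. For projectors of rank $2$ it cannot simply be omitted: complex lines form tight fusion frames of every order \cite{BE1}, and they do not distinguish $x$ from $\mathrm{i}x$, cf.~\cite{CC}. We are not aware of earlier work on general spectra, for which we obtain the following answer when $d\geq k+2$.
\begin{itemize}
\item If the largest eigenvalue is simple, tightness up to an order independent of $d$ guarantees uniform and stable recovery from $O(d)$ samples. This is the optimal rate, and it holds even for ensembles that do not span the symmetric matrices.
\item If the largest eigenvalue is multiple, no amount of tightness guarantees even injectivity, whatever the other eigenvalues are.
\item For $k\geq3$ and a small relative gap $\eps$, the required order is, in the worst case, $k/\eps$ up to absolute constants. For $k=2$, order $4$ suffices for every positive gap.
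\end{itemize}

For the positive result, we weight the distribution by a high power of $x^*Px$ and show that the top eigenvector then accounts for most of the measurement. This uses the Laplace operator in the manner of \cite[Theorem 4.2]{BE1}. The counterexamples rest on a statement in integral geometry: the uniform measure on the sphere is a mixture of great circles lying in level sets of a quadratic form exactly when both extreme eigenvalues of the form are multiple.

\subsection*{Outline}
Section \ref{sec:setting} fixes the notation and recalls the theorem of \cite{EGK}. Our results are stated in Section \ref{sec:main} and reduced to their ingredients in Section \ref{sec:structure}. Section \ref{sec:moments} contains the moment estimates and Section \ref{sec:mixtures} the constructions. We conclude in Section \ref{sec:concl}. The passage from expectations to samples is carried out in the appendix.

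\section{Phase retrieval, cubatures, and fusion frames}\label{sec:setting}

We write $\mathscr{H}_d$ for the real symmetric $d\times d$ matrices, with inner product $\langle X,Y\rangle=\trace(XY)$, Frobenius norm $\|\cdot\|_F$, and nuclear norm $\|\cdot\|_*$. Let $1\leq k<d$ and
\begin{equation*}
1=\lambda_1\geq\ldots\geq\lambda_k>\lambda_{k+1}=\ldots=\lambda_d=0,
\end{equation*}
where $\lambda_1=1$ is only a normalization. With $D=\diag(\lambda_1,\ldots,\lambda_d)$, the measurement matrices are taken from
\begin{equation*}
\G:=\{ODO^*:O\in\mathcal{O}(d)\}.
\end{equation*}
The \emph{invariant distribution} on $\G$ is the image of the Haar measure. The uniform probability measure on the unit sphere of a subspace $E$ is denoted by $\sigma_E$, and $\sigma:=\sigma_{\R^d}$.

Given $P_1,\ldots,P_n\in\G$, put $\mathcal{A}_n(X):=(\langle X,P_j\rangle)_{j=1}^n$. The signal is to be recovered by the semidefinite feasibility problem
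\begin{equation}\label{eq:sdp}
\text{find } X\succeq 0\quad\text{with}\quad \mathcal{A}_n(X)=\mathcal{A}_n(xx^*).
\end{equation}

\begin{definition}
A random matrix $\cP\in\G$ is a \emph{random cubature of strength $t$} if $\EE\langle\cP,X\rangle^t$ has the same value as under the invariant distribution for every $X\in\mathscr{H}_d$. It is a \emph{random tight $s$-fusion frame} if
\begin{equation}\label{eq:tight}
\EE(x^*\cP x)^s=M_s\|x\|^{2s}\quad\text{for all }x\in\R^d,\qquad M_s:=\int(\xi^*D\xi)^s\,d\sigma(\xi).
\end{equation}
We say that $\cP$ has \emph{fusion strength} $t\in\{1,2,\ldots,\infty\}$ if \eqref{eq:tight} holds for all positive integers $s\leq t$.
\end{definition}

The first two notions are those of \cite{EGK}. A cubature of strength $t$ has fusion strength $t$, because $\trace(\cP)$ is constant. So does a tight $t$-fusion frame of projectors \cite[Proposition 5.1]{BE1}. For general $\lambda$, we make the lower orders part of the definition.

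\begin{theorem}[\cite{EGK}]\label{th:EGK}
Let $t\geq3$, $\omega\geq1$, and $x\in\R^d$. Let $P_1,\ldots,P_n$ be independent copies of a random tight $t$-fusion frame that is in addition a cubature of strength $3$. If $n\geq c\,\omega t d^{1+2/t}\log^2(d)$, with $c$ independent of $d$, then with probability at least $1-e^{-\omega}$ the only solution of \eqref{eq:sdp} with trace $\|x\|^2$ is $xx^*$.
\end{theorem}

\section{Fusion frames for phase retrieval with general $\lambda$}\label{sec:main}

Two spectral quantities decide whether the cubature can be dispensed with:
\begin{equation*}
\eps:=1-\lambda_2,\qquad m(\lambda):=\min\big\{\#\{i:\lambda_i=1\},\;d-k\big\}.
\end{equation*}
We begin with a simple top eigenvalue.

\begin{theorem}\label{th:positive}
Suppose that $\eps>0$ and that $\cP\in\G$ has fusion strength
\begin{equation}\label{eq:strength}
t=\lceil 60k/\eps\rceil,\qquad\text{or }\; t=4\;\text{ if }k=2.
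\end{equation}
There are $c_1,c_2,c_3>0$, depending only on $k$ and $\eps$, with the following property. If $P_1,\ldots,P_n$ are independent copies of $\cP$ and $n\geq c_1d$, then, with probability at least $1-e^{-c_2n}$,
\begin{equation}\label{eq:stable}
\|X-xx^*\|_*\leq c_3\frac dn\|\mathcal{A}_n(X-xx^*)\|_{1}\quad\text{for all }x\in\R^d\text{ and all }X\succeq0.
\end{equation}
In particular, $xx^*$ is then the only solution of \eqref{eq:sdp}, for every $x\in\R^d$.
\end{theorem}

The norm of $x$ need not be known. If the data are $b=\mathcal{A}_n(xx^*)+e$, then \eqref{eq:stable} shows that any minimizer $\hat X\succeq0$ of $\|\mathcal{A}_n(X)-b\|_1$ satisfies $\|\hat X-xx^*\|_*\leq 2c_3d\|e\|_1/n$.

The theorem cannot be reduced to results on cubatures, as the next example shows.

\begin{example}\label{ex:quaternion}
Let $\lambda=(1,\frac12,\frac12,0,\ldots,0)$ and identify $\R^d$ with the quaternionic space $\mathbb{H}^{d/4}$. For $w\sim\sigma$, form the real outer products
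\begin{equation*}
\cP=ww^*+\tfrac12(w\mathrm{i})(w\mathrm{i})^*+\tfrac12(w\mathrm{j})(w\mathrm{j})^*.
\end{equation*}
The law of $\cP$ is invariant under the compact symplectic group, which is transitive on the sphere. Hence $\cP$ has fusion strength $\infty$. For a skew-Hermitian quaternionic matrix $A$, the real linear map $X:x\mapsto Ax\mathrm{k}$ is symmetric and anticommutes with right multiplication by $\mathrm{i}$ and by $\mathrm{j}$. Therefore $\langle\cP,X\rangle=(1-\frac12-\frac12)w^*Xw=0$. All measurements thus vanish on a subspace of $\mathscr{H}_d$ of dimension $d(d+2)/8$, whereas a cubature of strength $2$ spans $\mathscr{H}_d$.
\end{example}

We now turn to the obstruction. A subspace $F\subset\R^d$ is called \emph{blind} for $\cP$ if, almost surely, $x^*\cP x$ is constant on the unit sphere of $F$. If $\dim F\geq2$, then no method can recover the signals in $F$, even from their norm and arbitrarily many samples.

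\begin{theorem}\label{th:negative}
For every $\lambda$ and $d$, the largest dimension of a blind subspace of a random matrix $\cP\in\G$ of fusion strength $\infty$ is exactly $m(\lambda)$. For each finite $t$, there is a finitely supported $\cP\in\G$ of fusion strength $t$ with a blind subspace of dimension $m(\lambda)$.
\end{theorem}

Let us say that $\cP$ \emph{does phase retrieval} if $x^*\cP x=y^*\cP y$ almost surely implies $x=\pm y$. The two theorems give a complete classification.

\begin{corollary}\label{cor:dichotomy}
There is a $t$ such that every $\cP\in\G$ of fusion strength $t$ does phase retrieval if and only if $\lambda_1>\lambda_2$ or $d=k+1$.
\end{corollary}
\begin{proof}
If $\lambda_1>\lambda_2$, apply Theorem \ref{th:positive}. If $d=k+1$, apply it to $I_d-\cP$, which has a simple top eigenvalue and, by the binomial formula, the same fusion strength as $\cP$. In all other cases $m(\lambda)\geq2$, and Theorem \ref{th:negative} applies.
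\end{proof}

Finally, the strength in \eqref{eq:strength} has the right order in both parameters.

\begin{theorem}\label{th:sharp}
Let $k\geq3$ and $\lambda_2=\ldots=\lambda_k=1-\eps$ with $0<\eps<1$. If $t\geq 1$ satisfies
\begin{equation}\label{eq:small t}
t+1<\frac{k-2}{4}\Big(\frac1\eps-2\Big),
\end{equation}
then, for all sufficiently large $d$, some $\cP\in\G$ of fusion strength $t$ has a blind plane.
\end{theorem}

For these spectra and $\eps\leq1/4$, the least fusion strength that guarantees phase retrieval in all dimensions therefore lies between $k/(24\eps)-1$ and $\lceil60k/\eps\rceil$.

\section{General structure of the proofs}\label{sec:structure}

Theorem \ref{th:positive} follows from a lower bound in expectation and a sampling estimate.

\begin{theorem}\label{th:expectation}
Under the assumptions of Theorem \ref{th:positive}, there is $c_0=c_0(k,\eps)>0$ such that
\begin{equation*}
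d\,\EE|\langle\cP,Z\rangle|\geq c_0\|Z\|_*
\end{equation*}
for every $Z\in\mathscr{H}_d$ with at most one positive eigenvalue, counted with multiplicity.
\end{theorem}

\begin{proposition}\label{prop:sampling}
Let $\cP\succeq0$ be a random matrix with $\EE(d\,x^*\cP x)^2\leq K^2$ for all $x\in\Sp^{d-1}$, and let $\delta>0$. There are $c_1,c_2>0$, depending only on $K$ and $\delta$, such that $n\geq c_1d$ independent copies of $\cP$ satisfy, with probability at least $1-e^{-c_2n}$,
\begin{equation*}
\frac dn\|\mathcal{A}_n(Z)\|_1\geq d\,\EE|\langle\cP,Z\rangle|-\delta\|Z\|_*\quad\text{for all }Z\in\mathscr{H}_d.
\end{equation*}
\end{proposition}

We also need rough moment bounds. Jensen's inequality gives $d^sM_s\geq(dM_1)^s\geq1$. Comparison with a projector of rank $k$ gives $d^sM_s\leq k(k+2)\cdots(k+2s-2)\leq(k+s)^s$. By the spectral theorem and Minkowski's inequality, fusion strength $t$ thus implies
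\begin{equation}\label{eq:upper}
\big\|d\langle\cP,Z\rangle\big\|_{L^s}\leq(k+s)\|Z\|_*,\qquad Z\in\mathscr{H}_d,\quad s=1,\ldots,t.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:positive}]
For $X\succeq0$, the matrix $Z=xx^*-X$ has at most one positive eigenvalue. Combine Theorem \ref{th:expectation} with Proposition \ref{prop:sampling} for $K=k+2$ and $\delta=c_0/2$, and put $c_3=2/c_0$.
\end{proof}

For the counterexamples, it is convenient to fix the matrix and to move the subspace. We call $E\subset\R^d$ a \emph{level subspace} if $\xi^*D\xi$ is constant on its unit sphere. A random subspace $\cE$ is called \emph{$t$-uniform} if
\begin{equation}\label{eq:uniform}
\EE\int f\,d\sigma_{\cE}=\int f\,d\sigma\quad\text{for all polynomials $f$ of degree at most }2t.
\end{equation}
For the relation between tight fusion frames of subspaces and integration on the sphere, see \cite{BE1,Mis}.

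\begin{proposition}\label{prop:transfer}
Let $1\leq m<d$ and $t\leq\infty$. If there is a $t$-uniform random level subspace of dimension $m$, then some $\cP\in\G$ of fusion strength $t$ has a blind subspace of dimension $m$.
\end{proposition}

\begin{theorem}\label{th:decomposition}
There is a random level subspace $\cE$ of dimension $m(\lambda)$ with $\EE\,\sigma_\cE=\sigma$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:negative}]
Theorem \ref{th:decomposition} and Proposition \ref{prop:transfer} yield a random matrix of fusion strength $\infty$ with a blind subspace $F$ of dimension $m(\lambda)$. It takes values in the compact set of those $P\in\G$ whose quadratic form is constant on the unit sphere of $F$. Finite fusion strength amounts to finitely many moment conditions, so Carath\'eodory's theorem provides finite support within this set.

Conversely, let $\cP$ have fusion strength $\infty$ and a blind subspace of dimension $m$ containing the unit vector $x$. The Courant--Fischer theorem gives $\lambda_{d-m+1}\leq x^*\cP x\leq\lambda_m$ almost surely. The bounded variable $x^*\cP x$ has the moments, hence the law, of $\xi^*D\xi$ with $\xi\sim\sigma$. This law has support $[0,1]$. Thus $\lambda_m=1$ and $\lambda_{d-m+1}=0$, i.e., $m\leq m(\lambda)$.
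\end{proof}

In view of Proposition \ref{prop:transfer}, the last paragraph also shows that the dimension in Theorem \ref{th:decomposition} is maximal. Theorem \ref{th:sharp} is derived from Proposition \ref{prop:transfer} in Section \ref{sec:small gap}.

\section{Moment estimates for a simple top eigenvalue}\label{sec:moments}

This section proves Theorem \ref{th:expectation}. Put $Q_i(x):=x^*\cP^ix$, $Q:=Q_1$, and $s_i:=\trace(D^i)$. A polynomial in the $Q_i$ is called \emph{exact} if its expectation is, for every $x$, the same as under the invariant distribution. Exact expressions form a linear space that is preserved by the Laplace operator $\Delta$ in $x$. Since
\begin{equation}\label{eq:laplace}
\Delta Q^{j+1}=2(j+1)s_1Q^j+4j(j+1)Q^{j-1}Q_2,
\end{equation}
fusion strength $t$ implies that $Q^{j-1}Q_2$ is exact for $1\leq j\leq t-1$.

\subsection{Dominance of the top eigenvector}
Let $w$ be a unit eigenvector of $\cP$ for the simple eigenvalue $1$. The remainder $R(x):=Q(x)-(w^*x)^2$ is a positive semidefinite quadratic form.

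\begin{lemma}\label{lem:dominance}
If $\eps>0$ and $\cP$ has fusion strength $J+1\geq2$, then
\begin{equation*}
\EE\big(Q(y)^{J-1}R(y)\big)\leq\frac{(k-1)\log4}{\eps J}\,M_J\quad\text{for all }y\in\Sp^{d-1}.
\end{equation*}
\end{lemma}
\begin{proof}
For $k=1$ we have $R=0$, so let $k\geq2$. Since $\lambda_i-\lambda_i^2\geq\eps\lambda_i$ for $i\geq2$, we have $\eps R\leq Q-Q_2$. The expression $Q^{J-1}(Q-Q_2)$ is exact, so its expectation may be estimated under the invariant distribution.

There, the first $k$ coordinates of $y$ in the eigenbasis of $\cP$ are $r\eta$, where $\eta$ is uniform on $\Sp^{k-1}$ and independent of $r\geq0$. With $q:=\sum_i\lambda_i\eta_i^2$, we have $Q=r^2q$ and $Q_2=r^2\sum_i\lambda_i^2\eta_i^2\geq r^2q^2$. Writing $\phi(s):=\EE q^s$, we obtain
\begin{equation}\label{eq:phi}
\eps\,\EE\big(Q(y)^{J-1}R(y)\big)\leq M_J\Big(1-\frac{\phi(J+1)}{\phi(J)}\Big).
\end{equation}
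In polar coordinates, $q=1-b\sin^2\theta$, where $\theta\in[0,\pi/2]$ has density proportional to $\sin^{k-2}\theta$ and $b\in[0,1]$ is independent of $\theta$. On this interval, $\frac14\sin^2\theta\leq\sin^2\frac\theta2\leq\frac12\sin^2\theta$. Restricting the integral to $[0,\pi/4]$ and using $(1-u/2)^2\geq1-u$, we get
\begin{align*}
\int_0^{\pi/2}(1-b\sin^2\theta)^J\sin^{k-2}\theta\,d\theta
&\geq\frac12\int_0^{\pi/2}\big(1-b\sin^2\tfrac\theta2\big)^J\sin^{k-2}\tfrac\theta2\,d\theta\\
&\geq2^{1-k}\int_0^{\pi/2}(1-b\sin^2\theta)^{J/2}\sin^{k-2}\theta\,d\theta.
\end{align*}
Hence $\phi(J)\geq2^{1-k}\phi(J/2)$. As $\log\phi$ is convex,
\begin{equation*}
\log\frac{\phi(J+1)}{\phi(J)}\geq\frac2J\log\frac{\phi(J)}{\phi(J/2)}\geq-\frac{(k-1)\log4}{J}.
\end{equation*}
Inserting this into \eqref{eq:phi} and using $1-e^{-u}\leq u$ completes the proof.
\end{proof}

\subsection{Separation of orthogonal signals}
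H\"older's inequality bounds the cross-moment $\EE(Q(y)^{J-1}Q(z))$ of two unit vectors by $M_J$. For orthogonal vectors, we can improve on this by a factor that does not depend on $d$. The reason is that, if $Q(y)$ and $Q(z)$ were both large and both due to $w$, then one of the unit vectors $(y\pm z)/\sqrt2$ would have too large a measurement.

\begin{proposition}\label{prop:separation}
Let $\eps>0$, let $\cP$ have fusion strength $t=\lceil60k/\eps\rceil$, and put $J:=t-1$. For all orthonormal $y,z\in\R^d$,
\begin{equation*}
\EE\big(Q(y)^{J-1}Q(z)\big)\leq\Big(1-\frac1{8J}\Big)M_J.
\end{equation*}
\end{proposition}
\begin{proof}
Note that $J\geq59$ and $J\geq60(k-1)/\eps$. Let $\widetilde\PP$ be the probability measure with density $Q(y)^J/M_J$, with expectation $\widetilde\EE$. For every unit vector $v$ and every event $A$,
\begin{equation}\label{eq:tilt}
\widetilde\EE\Big(\frac{Q(v)^J}{Q(y)^J}1_A\Big)\leq\frac{\EE(Q(v)^J1_A)}{M_J}\leq1.
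\end{equation}
Put $\beta:=Q(z)/Q(y)$ and $\beta_0:=1-1/J$, so that $\beta_0^J\geq1/4$. We claim that
\begin{equation}\label{eq:half}
\widetilde\PP(\beta\geq\beta_0)\leq1/2.
\end{equation}

Let $A_v:=\{R(v)>Q(v)/4\}$ and $a:=(\log4)/60$. Lemma \ref{lem:dominance} gives $\EE(Q(v)^J1_{A_v})\leq4aM_J$. By \eqref{eq:tilt},
\begin{equation*}
\widetilde\PP(A_y)\leq4a,\qquad\widetilde\PP\big(A_z\cap\{\beta\geq\beta_0\}\big)\leq16a.
\end{equation*}
Outside $A_y\cup A_z$, the Cauchy--Schwarz inequality for $R$ yields
\begin{equation*}
|y^*\cP z|\geq|w^*y||w^*z|-\sqrt{R(y)R(z)}\geq\big(\tfrac34-\tfrac14\big)\sqrt{Q(y)Q(z)}.
\end{equation*}
The unit vectors $v_\pm:=(y\pm z)/\sqrt2$ then satisfy
\begin{equation*}
\max_\pm Q(v_\pm)=\frac{Q(y)+Q(z)}2+|y^*\cP z|\geq\frac32\sqrt\beta\,Q(y).
\end{equation*}
If also $\beta\geq\beta_0$, then $\sum_\pm(Q(v_\pm)/Q(y))^J\geq\frac12(3/2)^J$. By \eqref{eq:tilt} and Markov's inequality, this has $\widetilde\PP$-probability at most $4(2/3)^J$. Since $20a+4(2/3)^{59}<1/2$, the claim \eqref{eq:half} follows.

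The function $h(u):=u^J-1+J(1-u)$ is nonnegative on $[0,\infty)$ and decreasing on $[0,1]$, and $h(\beta_0)=\beta_0^J\geq1/4$. Using \eqref{eq:half} and $\widetilde\EE\beta^J\leq1$, we conclude that
\begin{equation*}
\tfrac18\leq\widetilde\EE h(\beta)\leq J(1-\widetilde\EE\beta).
\end{equation*}
This is the assertion, because $M_J\widetilde\EE\beta=\EE(Q(y)^{J-1}Q(z))$.
\end{proof}

The cross-moment is linear in $zz^*$, which lets us pass to matrices of arbitrary rank.

\begin{proof}[Proof of Theorem \ref{th:expectation} for $t=\lceil60k/\eps\rceil$]
Let $\|Z\|_*=1$ and $W:=d\langle\cP,Z\rangle$. Denote the traces of the positive and negative parts of $Z$ by $u$ and $v$, so that $u+v=1$. Since $\EE W=s_1(u-v)$ and $s_1\geq1$, we are done if $|u-v|\geq1/(32J)$.

Otherwise $u>0$ and $v\geq3/8$. The spectral decomposition reads $Z=uyy^*-\sum_iv_iz_iz_i^*$ with $v_i\geq0$, $\sum_iv_i=v$, and $z_i\perp y$. For $Y:=dQ(y)$, Proposition \ref{prop:separation} gives
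\begin{equation*}
\EE(Y^{J-1}W)\geq d^JM_J\Big(u-v+\frac v{8J}\Big)\geq\frac1{64J}.
\end{equation*}
On the other hand, $\frac{J-1}{t}+\frac{1-1/J}{t}+\frac1J=1$, so H\"older's inequality and \eqref{eq:upper} yield
\begin{equation*}
\EE(Y^{J-1}|W|)\leq\|Y\|_{L^t}^{J-1}\|W\|_{L^t}^{1-1/J}\|W\|_{L^1}^{1/J}\leq(k+t)^J\|W\|_{L^1}^{1/J}.
\end{equation*}
Thus $\EE|W|\geq(64J(k+t)^J)^{-J}$.
\end{proof}

\subsection{Rank two}
For $k=2$, one more application of the Laplace operator determines the fourth moments of both eigenvectors.

\begin{proof}[Proof of Theorem \ref{th:expectation} for $k=2$ and $t=4$]
Write $\cP=w_1w_1^*+\lambda_2w_2w_2^*$ with $0<\lambda_2<1$. By \eqref{eq:laplace}, the expressions $Q^2$, $QQ_2$, and $Q^2Q_2$ are exact. We have
\begin{equation*}
\Delta(Q^2Q_2)=4s_1QQ_2+2s_2Q^2+8Q_2^2+16QQ_3,\qquad Q_3=(1+\lambda_2)Q_2-\lambda_2Q,
\end{equation*}
so $Q_2^2$ is exact too. Each $(w_i^*x)^2$ is a linear combination of $Q(x)$ and $Q_2(x)$. Hence $(w_i^*x)^4$ is exact, i.e., $w_i$ has the fourth moments of $\sigma$.

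With $Z,W,u,v$ as above, it follows for $i=1,2$ that
\begin{equation*}
\EE(w_i^*Zw_i)^2=\frac{\trace(Z)^2+2\|Z\|_F^2}{d(d+2)}\geq\frac{(u-v)^2+2u^2}{3d^2}\geq\frac1{9d^2}.
\end{equation*}
The last step is the Cauchy--Schwarz inequality for $1=(v-u)+u+u$. The two variables $w_i^*Zw_i$ have the same $L^2$-norm, so the triangle inequality gives $\|W\|_{L^2}\geq\eps/3$. Finally, $\|W\|_{L^2}^3\leq\|W\|_{L^1}\|W\|_{L^4}^2\leq36\|W\|_{L^1}$ by \eqref{eq:upper}.
\end{proof}

\section{Mixtures of level subspaces}\label{sec:mixtures}

\subsection{From level subspaces to blind subspaces}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
Let $\cE$ be the given random subspace and $F:=\spann\{e_1,\ldots,e_m\}$. Given $\cE$, choose $O$ uniformly among the orthogonal matrices with $OF=\cE$, and put $\cP:=O^*DO$. Then $F$ is blind for $\cP$.

Let $H$ be a homogeneous harmonic polynomial of degree $2l$, where $1\leq l\leq t$. The polynomial $g(x):=\EE H(Ox)$ is harmonic, homogeneous, and invariant under $\mathcal{O}(m)\times\mathcal{O}(d-m)$. Hence
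\begin{equation*}
g(x)=\sum_{j=0}^la_j\|x'\|^{2(l-j)}\|x''\|^{2j},\qquad x=(x',x'')\in F\times F^\perp.
\end{equation*}
By \eqref{eq:uniform}, $a_0=g(e_1)=\EE\int H\,d\sigma_\cE=0$. If $j\geq1$ were the first index with $a_j\neq0$, then $\|x'\|^{2(l-j)}\|x''\|^{2j-2}$ would occur in $\Delta g$ with the nonzero coefficient $2j(2j+d-m-2)a_j$. Thus $g=0$.

For $s\leq t$, the restriction of $(\xi^*D\xi)^s-M_s$ to the sphere is a sum of such polynomials $H$. Substituting $\xi=Ox$ and taking expectations gives \eqref{eq:tight}.
\end{proof}

\subsection{Bingham densities}
The next lemma says, in dual form, that a density $e^{-u^*Bu}$ on a sphere is a mixture of uniform measures on great subspheres as large as the set on which it is maximal. We spend one dimension on each factor of the density. This idea is borrowed from the product theorem for generalized intersection bodies in \cite{Mil}.

\begin{lemma}\label{lem:bingham}
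Let $B\in\mathscr{H}_p$ be positive semidefinite with $\dim\ker B\geq m\geq1$. If $f\in C(\Sp^{p-1})$ satisfies $\int f\,d\sigma_U\geq0$ for all $m$-dimensional subspaces $U\subset\R^p$, then
\begin{equation*}
\int f(u)e^{-u^*Bu}\,d\sigma_{\R^p}(u)\geq0.
\end{equation*}
\end{lemma}
\begin{proof}
We use induction on $p$, the case $p=m$ being trivial. For $p>m$, choose orthonormal coordinates in which $u^*Bu=cu_1^2+u^*B'u$, where $c\geq0$ and $B'\succeq0$ has rank at most $p-1-m$.

Let $(u,\xi)$ be a uniformly distributed orthonormal pair in $\R^p$. Given $u$, the vector $\xi$ is uniform on the sphere of $u^\perp$, and the projection of $e_1$ onto $u^\perp$ has squared length $1-u_1^2$. Hence $\EE(\xi_1^{2j}\mid u)=b_j(1-u_1^2)^j$ with constants $b_j>0$. The nonnegative function
\begin{equation*}
\psi(\xi):=e^{-c}\sum_{j\geq0}\frac{c^j}{j!\,b_j}\xi_1^{2j}
\end{equation*}
therefore satisfies $\EE(\psi(\xi)\mid u)=e^{-cu_1^2}$. Conditioning on $\xi$ instead, we find
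\begin{equation*}
\int f(u)e^{-u^*Bu}\,d\sigma_{\R^p}(u)=\EE\Big(\psi(\xi)\int f(u)e^{-u^*B'u}\,d\sigma_{\xi^\perp}(u)\Big).
\end{equation*}
The form $u^*B'u$ restricted to $\xi^\perp$ has a kernel of dimension at least $m$, so the inner integral is nonnegative by induction.
\end{proof}

\subsection{Decomposition of the uniform measure}
After a linear change of variables, each level set of $\xi^*D\xi$ becomes a product of two spheres, and the measure induced on it becomes a mixture of products of Bingham densities.

\begin{proof}[Proof of Theorem \ref{th:decomposition}]
Put $m:=m(\lambda)$. Every line is a level subspace, so assume $m\geq2$. Then $d\geq2m\geq m+2$, and $\gamma:=(d-m-2)/2\geq0$.

The level subspaces of dimension $m$ form a nonempty compact set. Hence the mixtures $\EE\sigma_\cE$ form a weak-$*$ compact convex set of probability measures. By the Hahn--Banach theorem, it suffices to prove $\int f\,d\sigma\geq0$ for every $f\in C(\Sp^{d-1})$ such that
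\begin{equation}\label{eq:dual}
\int f\,d\sigma_E\geq0\quad\text{for all level subspaces $E$ of dimension }m.
\end{equation}
We extend $f$ to $\R^d\setminus\{0\}$ by $f(rx)=r^{-m}f(x)$, $r>0$.

\emph{Step 1: reduction to one level.} For $\rho\in(0,1)$ not an eigenvalue, put $A_\rho(x):=x^*(D-\rho I_d)x$. Let $\delta(A_\rho(x))dx$ denote the surface measure on the cone $\{A_\rho=0\}$ divided by $\|\nabla A_\rho\|$. On this cone, the quotient $x^*Dx/\|x\|^2$ has gradient $\nabla A_\rho(x)/\|x\|^2$. The coarea formula gives
\begin{equation}\label{eq:coarea}
\int_{\R^d}f(x)\|x\|^{m-2}e^{-\|x\|^2}dx=\int_0^1\int f(x)\|x\|^me^{-\|x\|^2}\delta(A_\rho(x))\,dx\,d\rho.
\end{equation}
The left-hand side converges absolutely and is a positive multiple of $\int f\,d\sigma$.

Fix $\rho$, and put $p:=\#\{i:\lambda_i>\rho\}$ and $T:=\diag(|\lambda_i-\rho|^{-1/2})_{i=1}^d$. Substitute $x=T(ru,r'v)$ with $u\in\Sp^{p-1}$, $v\in\Sp^{d-p-1}$, and $r,r'>0$. Then $A_\rho(x)=r^2-r'^2$. The measure $\delta(A_\rho(x))dx$ becomes a positive multiple of $r^{d-3}dr\,du\,dv$ on $\{r=r'\}$, where $du$ and $dv$ are the uniform measures. After integration in $r$, the inner integral in \eqref{eq:coarea} is a positive multiple of
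\begin{equation*}
I_\rho:=\iint f(T(u,v))\,\|T(u,v)\|^{-2\gamma}\,du\,dv.
\end{equation*}
It remains to show that $I_\rho\geq0$.

\emph{Step 2: products of subspheres.} Let $U\subset\R^p$ and $V\subset\R^{d-p}$ be subspaces of dimension $m$. For a linear isometry $S:U\to V$, the map $Lu:=T(u,Su)$ satisfies $A_\rho(Lu)=\|u\|^2-\|Su\|^2=0$. Thus $L$ is an isomorphism onto a level subspace $E$. The map $u\mapsto Lu/\|Lu\|$ between the unit spheres of $U$ and $E$ has Jacobian $|\det L|\,\|Lu\|^{-m}$. By homogeneity and \eqref{eq:dual},
\begin{equation*}
\int f(Lu)\,d\sigma_U(u)=\frac1{|\det L|}\int f\,d\sigma_E\geq0.
\end{equation*}
If $S$ is uniformly distributed and independent of $u\sim\sigma_U$, then $(u,Su)$ has law $\sigma_U\otimes\sigma_V$. Therefore
\begin{equation}\label{eq:product}
\iint f(T(u,v))\,d\sigma_U(u)\,d\sigma_V(v)\geq0.
\end{equation}

\emph{Step 3: the weight.} For unit vectors $u$ and $v$, we have
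\begin{equation*}
\|T(u,v)\|^2=\frac1{1-\rho}+\frac1\rho+u^*B_1u+v^*B_2v,
\end{equation*}
where
\begin{equation*}
B_1=\diag\Big(\frac1{\lambda_i-\rho}-\frac1{1-\rho}\Big)_{i\leq p},\qquad B_2=\diag\Big(\frac1{\rho-\lambda_i}-\frac1\rho\Big)_{i>p}.
\end{equation*}
Both matrices are positive semidefinite. Their kernels have dimension at least $m$, because the eigenvalues $1$ and $0$ of $D$ have multiplicity at least $m$. Starting from \eqref{eq:product}, we apply Lemma \ref{lem:bingham} first in $u$ and then in $v$ to obtain
\begin{equation*}
\iint f(T(u,v))\,e^{-s\|T(u,v)\|^2}\,du\,dv\geq0\quad\text{for all }s\geq0.
\end{equation*}
If $\gamma=0$, take $s=0$. Otherwise integrate against $s^{\gamma-1}ds$. In both cases $I_\rho\geq0$.
\end{proof}

\subsection{Small spectral gaps}\label{sec:small gap}
For $\eps>0$, the uniform measure is no longer a mixture of level planes. We shall use a signed mixture instead, whose negative part is not detected by polynomials of low degree. Let $\gamma_a$ be the distribution on $(0,\infty)$ with density $r^{a-1}e^{-r}/\Gamma(a)$, and write $(a)_j:=a(a+1)\cdots(a+j-1)$.

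\begin{lemma}\label{lem:laguerre}
Let $a>0$ and $t\geq1$. If a polynomial $\varphi$ of degree at most $t$ is nonnegative on $[0,\infty)$, then
\begin{equation*}
\int\varphi\,d\gamma_{a+1}\leq\Big(2+\frac{2(t+1)}a\Big)\int\varphi\,d\gamma_a.
\end{equation*}
\end{lemma}
\begin{proof}
Gaussian quadrature for $\gamma_a$ with $N=\lceil t/2\rceil+1$ nodes has positive weights and positive nodes, and it is exact up to degree $t+1$. The nodes are the eigenvalues of the Jacobi matrix of the Laguerre polynomials. Its diagonal entries are $2i+a$, $0\leq i<N$, and its off-diagonal entries are $\sqrt{i(i+a-1)}\leq i+\frac{a-1}2$, $1\leq i<N$. The row sums, and hence the nodes, are at most $4(N-1)+2a\leq2(t+1)+2a$. Now use $d\gamma_{a+1}=\frac ra\,d\gamma_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
By Proposition \ref{prop:transfer}, it suffices to construct a $t$-uniform random level plane. Put $\mu:=1-\eps$, $b:=(k-2)/2$, and $\kappa:=2+2(t+1)/b$. Condition \eqref{eq:small t} means that $\eps\kappa<1$.

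\emph{Step 1: a positive functional.} Consider the signed measure
\begin{equation*}
\chi:=\mu^{-1/2}\sum_{j\geq0}\binom{1/2}{j}(-\eps)^j\gamma_{b+j}.
\end{equation*}
For small $|z|$, we have
\begin{equation}\label{eq:mgf}
\int e^{z\mu r}d\chi(r)=\mu^{-1/2}(1-\mu z)^{-b}\Big(1-\frac\eps{1-\mu z}\Big)^{1/2}=\frac{(1-z)^{1/2}}{(1-\mu z)^{(k-1)/2}}.
\end{equation}
All coefficients of $\chi$ with $j\geq1$ are negative. For $\varphi$ as in Lemma \ref{lem:laguerre}, we have $\int\varphi\,d\gamma_{b+j}\leq\kappa^j\int\varphi\,d\gamma_b$, so that
\begin{equation}\label{eq:positive}
\int\varphi\,d\chi\geq\mu^{-1/2}\sqrt{1-\eps\kappa}\int\varphi\,d\gamma_b.
\end{equation}
On polynomials $\varphi(h,\rho)$ of degree at most $t$, define
\begin{equation*}
\Lambda(\varphi):=\iint\varphi(h,h+\mu r)\,d\chi(r)\,d\gamma_1(h).
\end{equation*}
By \eqref{eq:positive}, $\Lambda(\varphi)>0$ whenever $\varphi\neq0$ is nonnegative on $\Omega:=\{(h,\rho):0\leq h\leq\rho\}$. By separation, $\Lambda$ is an interior point of the convex cone generated by the evaluations at points of $\Omega$. Take a simplex in this cone with $\Lambda$ in its interior. Its vertices involve finitely many points $(h_l,\rho_l)\in\Omega$, and every functional close to $\Lambda$ is a nonnegative combination of the evaluations at these points.

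\emph{Step 2: moments of the sphere.} Let $X_1\sim\gamma_{1/2}$ and $X_2\sim\gamma_{(k-1)/2}$ be independent. Put $\tau_i:=(1/2)_i/i!$, which is the mean of $\cos^{2i}\theta$ over a period. By \eqref{eq:mgf},
\begin{align*}
\EE\big(X_1^ie^{z(X_1+\mu X_2)}\big)&=\frac{(1/2)_i}{(1-z)^{i+1/2}(1-\mu z)^{(k-1)/2}}\\
&=\tau_i\iint h^ie^{z(h+\mu r)}\,d\chi(r)\,d\gamma_1(h).
\end{align*}
Comparing coefficients, and writing $\xi\sim\sigma$ as a normalized Gaussian vector, we obtain, for $i+j\leq t$,
\begin{equation*}
\int\xi_1^{2i}(\xi^*D\xi)^jd\sigma(\xi)=\frac{\EE\big(X_1^i(X_1+\mu X_2)^j\big)}{(d/2)_{i+j}}=\frac{\tau_i\Lambda(h^i\rho^j)}{(d/2)_{i+j}}.
\end{equation*}
As $d\to\infty$, the functional $h^i\rho^j\mapsto\frac{(d/2)^{i+j}}{(d/2)_{i+j}}\Lambda(h^i\rho^j)$ tends to $\Lambda$. For large $d$, Step 1 thus provides weights $\omega_l\geq0$ with
\begin{equation}\label{eq:weights}
\int\xi_1^{2i}(\xi^*D\xi)^jd\sigma(\xi)=\sum_l\omega_l\,\tau_i\,\hat h_l^i\hat\rho_l^j,\qquad i+j\leq t,
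\end{equation}
where $\hat h_l:=2h_l/d$ and $\hat\rho_l:=2\rho_l/d$. The case $i=j=0$ shows that the weights sum to $1$.

\emph{Step 3: the planes.} For large $d$, we have $d\geq k+2$ and $\hat\rho_l\leq\mu$ for all $l$. We can then choose $\alpha_l,\alpha_l'\in\R$ such that
\begin{equation*}
y_l:=\sqrt{\hat h_l}\,e_1+\sqrt{(\hat\rho_l-\hat h_l)/\mu}\,e_2+\alpha_le_{k+1},\qquad z_l:=\sqrt{\hat\rho_l/\mu}\,e_3+\alpha_l'e_{k+2}
\end{equation*}
are orthonormal. Since $k\geq3$, the point $\xi=\cos\theta\,y_l+\sin\theta\,z_l$ satisfies $\xi^*D\xi=\hat\rho_l$ and $\xi_1^2=\hat h_l\cos^2\theta$. In particular, $E_l:=\spann\{y_l,z_l\}$ is a level plane.

Select $E_l$ with probability $\omega_l$, and let $\cE$ be its image under an independent Haar distributed element of $\mathcal{O}(1)\times\mathcal{O}(k-1)\times\mathcal{O}(d-k)$. This group commutes with $D$, so $\cE$ is a level plane. Averaging a polynomial of degree at most $2t$ over the group gives, on the sphere, a polynomial of degree at most $t$ in $\xi_1^2$ and $\xi^*D\xi$. Hence \eqref{eq:weights} shows that $\cE$ is $t$-uniform.
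\end{proof}

\section{Conclusions}\label{sec:concl}

For $d\geq k+2$, tight fusion frames can replace the cubatures of \cite{EGK} exactly when the largest eigenvalue is simple. In that case, conditions on one signal at a time give uniform and stable recovery at the optimal sampling rate. Otherwise, the measurement of each signal can have exactly the same law as under the invariant distribution, while all unit vectors in a subspace of dimension $m(\lambda)$ produce identical data. Between the two regimes, the required fusion strength for $k\geq3$ grows like $k/\eps$ in the worst case.

We have not optimized the constants $c_1,c_2,c_3$, and those given by our proof deteriorate quickly as $k/\eps$ grows. For $t=\lceil60k/\eps\rceil$, the proof of Theorem \ref{th:positive} needs \eqref{eq:tight} only for $s=1,2,t-1,t$. We do not know whether a single order independent of $d$ would suffice.

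\appendix
\section{Sampling: proof of Proposition \ref{prop:sampling}}

We round $Z$ at random to a matrix of bounded rank and then apply a uniform law of large numbers. Both devices are familiar. Random rounding of positive semidefinite matrices is used for a similar purpose in \cite{DL}, and lower bounds through VC classes appear in \cite{KM}. We need two standard facts.
\begin{itemize}
\item[(a)] If membership in a family of sets with $l$ real parameters is decided by a fixed Boolean combination of three polynomial inequalities of degree at most $2$ in the parameters, then the family has VC dimension at most $Cl$, see \cite[Theorem 2.2]{GJ}.
\item[(b)] For a family of VC dimension $v$ and $n$ independent samples, all empirical frequencies are within $C\sqrt{v/n}+\eta$ of the true probabilities, with probability at least $1-e^{-2n\eta^2}$. This is \cite[Theorem 8.3.23]{Ver} combined with the bounded differences inequality.
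\end{itemize}
Here $C$ is an absolute constant.

\begin{proof}[Proof of Proposition \ref{prop:sampling}]
We absorb the factor $d$ into $\cP$ and its copies. Put $L:=3K^2/\delta$ and $N:=\lceil(24L/\delta)^2\rceil$. For $a=(u_1,v_1,\ldots,u_N,v_N)\in(\R^d)^{2N}$ and $P\succeq0$, define
\begin{equation*}
W_a(P):=\frac1N\sum_{i=1}^N(u_i^*Pu_i-v_i^*Pv_i),\qquad S_a(P):=\frac1N\sum_{i=1}^N(u_i^*Pu_i+v_i^*Pv_i).
\end{equation*}
The function $f_a:=|W_a|1_{\{S_a\leq L\}}$ takes values in $[0,L]$. By (a), the sets $\{f_a>\tau\}$, with parameters $a$ and $\tau\geq0$, have VC dimension $O(Nd)$. We apply (b) with $\eta=\delta/(6L)$ and integrate over $\tau\in[0,L]$. For suitable $c_1,c_2$ and $n\geq c_1d$, this shows that, with probability at least $1-e^{-c_2n}$,
\begin{equation}\label{eq:ulln}
\frac1n\sum_{j=1}^nf_a(P_j)\geq\EE f_a(\cP)-\frac\delta3\quad\text{for all }a.
\end{equation}

Assume \eqref{eq:ulln}, and let $Z=U-V$ with $U,V\succeq0$ and $\trace(U+V)=\|Z\|_*=1$. From the spectral decomposition $U=\sum_l\alpha_ly_ly_l^*$, form $u_i:=\sum_l\pm\sqrt{\alpha_l}\,y_l$, and form $v_i$ from $V$ in the same way, all signs being independent and uniform. Let $\EE_a$ denote the expectation over the signs. For fixed $P\succeq0$, the variable $u_i^*Pu_i$ has mean $\langle P,U\rangle$ and variance
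\begin{equation*}
2\sum_{l\neq l'}\alpha_l\alpha_{l'}(y_l^*Py_{l'})^2\leq2\langle P,U\rangle^2.
\end{equation*}
Thus $W_a(P)$ and $S_a(P)$ have means $\langle P,Z\rangle$ and $S:=\langle P,U+V\rangle$, and variances at most $2S^2/N$.

If $S\leq2L$, then $\EE_af_a(P)\leq|\langle P,Z\rangle|+2L\sqrt{2/N}$. If $S>2L$, then Chebyshev's inequality shows that $S_a(P)\leq L$ has probability at most $8/N$, so $\EE_af_a(P)\leq8L/N$. In both cases,
\begin{equation}\label{eq:round up}
\EE_af_a(P)\leq|\langle P,Z\rangle|+\frac{8L}{\sqrt N}\leq|\langle P,Z\rangle|+\frac\delta3.
\end{equation}

For every choice of signs, $\|u_i\|^2+\|v_i\|^2=1$, so $\EE S_a(\cP)^2\leq K^2$. Since $|W_a|\leq S_a$, this gives $\EE f_a(\cP)\geq\EE|W_a(\cP)|-K^2/L$. By Jensen's inequality,
\begin{equation}\label{eq:round down}
\EE_a\EE f_a(\cP)\geq\EE|\langle\cP,Z\rangle|-\frac\delta3.
\end{equation}
Averaging \eqref{eq:ulln} over the signs and inserting \eqref{eq:round up} and \eqref{eq:round down} proves the proposition.
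\end{proof}

\end{document}
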